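# The number of moments in the integral method for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments the integral method for holomorphic eigenvalue problems needs when the resolvent is applied to only $l$ random vectors. Suppose that the contour encloses $k$ eigenvalues, whose geometric multiplicities are at most $l$. Let $\mu$ and $\nu$ be the left and right minimality indices; for a matrix polynomial both are bounded by the degree. For almost every probing matrix, the Hankel matrix with $K\times K$ blocks has rank $k$ as soon as $K\ge\nu$ and
$$Kl\ \ge\ k+(l-1)(\mu-1).$$
This inequality is optimal for all $l$ and all $k\ge\mu$. A rank drop alone is not a valid stopping test, but for $K\ge\nu$ it becomes one when $\mu-1$ further block columns are added. For circles, complex Gaussian probes and geometric multiplicities less than $l$, we also bound the $k$-th singular value from below. In that bound $\mu$ and $\nu$ are replaced by the degree of a sufficiently accurate Taylor polynomial. Finally, we bound the length of breakdowns when one random vector is used on each side.

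## 1 Introduction

Let $T:\Omega\to\mathbb C^{m,m}$ be holomorphic, and let $\Gamma$ be a contour enclosing $k$ eigenvalues of the problem $T(z)v=0$. The integral method of Beyn [2] computes them from a probing matrix $\hat V\in\mathbb C^{m,l}$ and the matrices
$$A_p=\frac1{2\pi i}\int_\Gamma z^pT(z)^{-1}\hat V\,dz,\qquad B_0=(A_{i+j})_{i,j=0}^{K-1},\qquad B_1=(A_{i+j+1})_{i,j=0}^{K-1}.\tag{1.1}$$
If $B_0$ has rank $k$, the pair $B_0,B_1$ reduces to a $k\times k$ matrix with the same eigenvalues and partial multiplicities as $T$ inside $\Gamma$ [2, Theorem 5.2]. The algorithm increases $l$ or $K$ until the rank of $B_0$ falls below $Kl$.

The two parameters have very different costs. Each column of $\hat V$ requires a linear solve at every quadrature node, while further moments reuse these solutions. This leads to two questions:

1. If $T$ is fixed and $\hat V$ consists of $l$ random columns, how large must $K$ be?
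2. How can one tell from $B_0$ that $K$ is large enough?

Counting columns gives the necessary condition $Kl\ge k$. Also, $K$ must be at least the minimality index in the sense of Kressner [12], for both left and right eigenvectors. These conditions are not sufficient. For
$$T(z)=z^2I-\operatorname{diag}(1,2,3),\qquad k=6,\quad l=2,\quad K=3,$$
they all hold, yet $B_0$ has rank at most $5$ for every $\hat V$. The algorithm sees a rank drop and stops too early.

In [2] the required rank of $B_0$ is an assumption. The two-sided method of Asakura et al. [1] needs the same condition, and Brennan, Embree and Gugercin [3] interpret it as reachability and observability. Shao and Nakatsukasa [15] show that a generic probe preserves the partial multiplicities if $l$ is at least the geometric multiplicity. The only general bounds on $K$ that we know of are the degree of a minimal polynomial, as in [2, Lemma 5.1], and the bound obtained from the rank growing by at least one in each step. For simple eigenvalues neither is smaller than $k-l+1$.

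Much more is known for linear problems. There the column count is correct, as in the analysis of the block Wiedemann algorithm [11], [16], and early termination is studied in [5]. Singular values of random block Krylov matrices of a symmetric matrix are estimated in [14], [13], [4], [17]. In these works the starting block is random in the whole state space. In a nonlinear problem it is confined to the range of the matrix of left eigenvectors, which may be a small subspace. Linearizing a polynomial does not remove this restriction, since the probe then occupies only one block row.

In this paper we answer both questions without any genericity assumption on $T$. The underlying result is that the Krylov indices of a random probe differ by at most the left minimality index $\mu$. Its proof combines a lemma of Flanders [6] on spaces of matrices with the shift structure of $B_0$. It is similar in spirit to the Grauert–Mülich theorem [8], which bounds the gaps in the generic splitting type of a vector bundle.

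Section 2 fixes notation. In Section 3 we prove the index bound, show that it characterizes the possible indices, and correct the rank test. Section 4 makes the argument quantitative for circles. The idea of quantifying Flanders' lemma for Gaussian matrices is due to Nie [13]; we do it by an integration by parts. Section 5 treats probing from both sides.

## 2 Moments and minimality indices

Throughout, $\Gamma$ is a simple closed contour that lies in $\Omega$ together with its interior and contains no eigenvalue. We denote by $k\ge1$ the total algebraic multiplicity inside $\Gamma$, and by $g$ the largest geometric multiplicity there. Norms are Euclidean or spectral, and $t$ always denotes a row vector.

Keldysh' theorem yields the representation [2, Theorem 2.9 and Section 5.1]
$$\mathcal A_p:=\frac1{2\pi i}\int_\Gamma z^pT(z)^{-1}dz=V\Lambda^pC,\qquad p\ge0.\tag{2.1}$$
Here $\Lambda\in\mathbb C^{k,k}$ is a Jordan matrix. The columns of $V\in\mathbb C^{m,k}$ and the rows of $C\in\mathbb C^{k,m}$ are right and left generalized eigenvectors ($C=W^H$ in [2]). For matrices $U$ with $k$ columns and $X$ with $m$ rows, put
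$$U_{[a]}=\begin{pmatrix}U\\ \vdots\\ U\Lambda^{a-1}\end{pmatrix},\qquad M_b(X)=\begin{pmatrix}CX&\Lambda CX&\cdots&\Lambda^{b-1}CX\end{pmatrix}.$$
Then
$$B_0=V_{[K]}M_K(\hat V).\tag{2.2}$$

By the Hautus test [9], $M_b(X)$ has rank $k$ for large $b$ if and only if $tCX\neq0$ for every left eigenvector $t$ of $\Lambda$. The map $t\mapsto tC$ takes each left eigenspace of $\Lambda$ bijectively onto the corresponding left nullspace of $T$. Hence $M_b(I)$ has rank $k$ for large $b$, and the analogous argument applies to $V_{[a]}$. If $l\ge g$, the same holds for $M_b(\hat V)$ for almost every $\hat V$. If $l<g$, it holds for no $\hat V$.

**Definition 2.1.** The *left* and *right minimality indices* are
$$\mu=\min\{b:\operatorname{rank}M_b(I)=k\},\qquad \nu=\min\{a:\operatorname{rank}V_{[a]}=k\}.$$
The *Krylov indices* of $\hat V\in\mathbb C^{m,l}$ are the integers $c_1\ge\dots\ge c_l\ge0$ determined by
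$$\operatorname{rank}M_b(\hat V)=\sum_{i=1}^l\min(b,c_i)\quad\text{for all }b\ge1.\tag{2.3}$$

The Krylov indices are the usual controllability indices of $(\Lambda,C\hat V)$. They exist because the rank increments are nonincreasing in $b$. The matrix $M_b(\hat V)$ has dependent columns exactly when $b>c_l$, and it has reached its final rank exactly when $b\ge c_1$.

All ranks in (2.3) are maximal for almost every $\hat V$, since the exceptional matrices are zeros of nonzero polynomials. We call the resulting indices *generic*. Here and below, "almost every" may refer to real or to complex matrices.

We identify $s=(s_0,\dots,s_{b-1})\in(\mathbb C^l)^b$ with the vector polynomial $s(z)=\sum_j s_jz^j$. From (2.1),
$$M_b(\hat V)s=0\iff T(z)^{-1}\hat Vs(z)\text{ has no pole inside }\Gamma.\tag{2.4}$$

The following relations are classical for matrix polynomials, cf. [7].

**Lemma 2.2.** *Let $T(z)=\sum_nT_nz^n$ be a polynomial, or let $\Gamma$ be the unit circle. Then*
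$$\sum_{n\ge0}\Lambda^nCT_n=0,\qquad \sum_{i,j\ge0}\Lambda^iC\,T_{i+j+1}V\Lambda^j=I.\tag{2.5}$$
*In particular, $\mu,\nu\le d$ for a polynomial of degree $d$.*

*Proof.* Integrating $z^pT(z)^{-1}T(z)$ gives $\sum_n\mathcal A_{p+n}T_n=0$ for all $p\ge0$. Since $V_{[\nu]}$ is injective, the first relation follows.

For the second, let $w$ run through $\Gamma$ and $z$ through a slightly larger contour. We have $\sum_{i,j} T_{i+j+1}z^iw^j=(T(z)-T(w))/(z-w)$, and hence
$$\sum_{i,j}\mathcal A_{p+i}T_{i+j+1}\mathcal A_{j+q}=\frac1{(2\pi i)^2}\iint z^pw^q\,\frac{T(w)^{-1}-T(z)^{-1}}{z-w}\,dw\,dz=\mathcal A_{p+q}.$$
Now cancel the injective factor $V_{[\nu]}$ on the left and the surjective factor $M_\mu(I)$ on the right. For a polynomial of degree $d$, the second relation factors the identity through $M_d(I)$ and $V_{[d]}$. ∎

## 3 The rank for a few probing vectors

### 3.1 A bound for the Krylov indices

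We begin with the lemma of Flanders [6].

**Lemma 3.1.** *Let the matrix $H(X)$ depend linearly on $X$, and let its rank be maximal at $X=\hat V$. If $rH(\hat V)=0$ and $H(\hat V)s=0$, then $rH(X)s=0$ for all $X$.*

*Proof.* Let $n$ be the maximal rank. Choose $Z_1,Z_2$ such that $Z_1H(\hat V)Z_2$ is a nonsingular $n\times n$ matrix. Then
$$0=\det\left[\begin{pmatrix}Z_1\\ r\end{pmatrix}H(\hat V+\varepsilon X)\begin{pmatrix}Z_2&s\end{pmatrix}\right]=\varepsilon\,\det\big(Z_1H(\hat V)Z_2\big)\;rH(X)s+O(\varepsilon^2)$$
for all $\varepsilon$. ∎

We shall apply this lemma to all shifts of a single null vector. Let $s\in(\mathbb C^l)^b$, and let $p_1,\dots,p_l$ be the components of $s(z)$. For $0\le i<d$, let $s^{(i)}\in(\mathbb C^l)^{b+d-1}$ be the coefficient vector of $z^is(z)$. If $E_{\alpha\beta}=e_\alpha e_\beta^T\in\mathbb C^{m,l}$, then
$$M_{b+d-1}(X)s^{(i)}=\Lambda^iM_b(X)s,\qquad M_{b+d-1}(E_{\alpha\beta})s^{(i)}=p_\beta(\Lambda)\Lambda^iCe_\alpha.\tag{3.1}$$

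**Lemma 3.2.** *Let $U$ be any matrix with $k$ columns, and put $H_{a,b}=U_{[a]}M_b(\hat V)$. For almost every $\hat V$ the following holds for all $a,b\ge1$. If $H_{a+\mu-1,b}$ has dependent columns, then every row vector $r$ with $rH_{a,b+\mu-1}=0$ satisfies $rH_{a,j}=0$ for all $j$.*

*Proof.* For almost every $\hat V$, all matrices $H_{a,b}$ have their maximal rank. Let $H_{a+\mu-1,b}s=0$ with $s\ne0$, and use (3.1) with $d=\mu$. For $i<\mu$ the rows of $U_{[a]}\Lambda^i$ are rows of $U_{[a+\mu-1]}$. Therefore
$$H_{a,b+\mu-1}s^{(i)}=0,\qquad i=0,\dots,\mu-1.$$
Put $t=rU_{[a]}$. Lemma 3.1 and (3.1) give $t\,p_\beta(\Lambda)\Lambda^iCe_\alpha=0$ for all $\alpha,\beta$ and all $i<\mu$. This means $t\,p_\beta(\Lambda)M_\mu(I)=0$. Since $M_\mu(I)$ has rank $k$, we obtain
$$t\,p_\beta(\Lambda)=0,\qquad\beta=1,\dots,l.$$
Some $p_\beta$ is nonzero, and its degree is less than $b$. Division by this polynomial shows that every $t\Lambda^j$ is a combination of $t,t\Lambda,\dots,t\Lambda^{b-1}$. All these vectors annihilate $C\hat V$, because $rH_{a,b+\mu-1}=0$. ∎

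The case $U=I$ gives our main result.

**Theorem 3.3.** *For every $T$ and every $l\ge1$, the generic Krylov indices satisfy*
$$c_1-c_l\le\mu.\tag{3.2}$$
*If $l\ge g$ and $K\ge\nu$, then for almost every $\hat V\in\mathbb C^{m,l}$ each of the following conditions implies $\operatorname{rank}B_0=k$:*

*(i) $Kl\ge k+(l-1)(\mu-1)$;*

*(ii) $K\ge\mu$, and the first $K-\mu+1$ block columns of $B_0$ form a matrix with dependent columns.*

*Proof.* Apply Lemma 3.2 with $U=I$, $a=1$ and $b=c_l+1$. Since $M_b(\hat V)$ has dependent columns, $M_{c_l+\mu}(\hat V)$ has the final rank. This is (3.2).

Now let $l\ge g$ and $K\ge\nu$. Then $\sum_i c_i=k$, and by (2.2) it suffices to show $K\ge c_1$. From (3.2) we get $k\ge c_1+(l-1)(c_1-\mu)$, so that
$$c_1\le\mu+\Big\lfloor\frac{k-\mu}{l}\Big\rfloor.\tag{3.3}$$
Condition (i) can be written as $(K-\mu+1)l>k-\mu$. It therefore says precisely that $K$ is at least the right-hand side of (3.3).

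In case (ii), the injectivity of $V_{[K]}$ shows that $M_{K-\mu+1}(\hat V)$ has dependent columns. Hence $c_l\le K-\mu$, and $c_1\le K$ by (3.2). ∎

**Remarks 3.4.** (a) For a matrix polynomial of degree $d$, the conditions $l\ge g$, $K\ge d$ and $Kl\ge k+(l-1)(d-1)$ suffice, for every contour and every dimension $m$.

(b) Suppose $l\ge g$, $K\ge\nu$, and that $B_0$ merely has a rank drop. Then $K>c_l$, and (2.3), (3.2) show that $k-\operatorname{rank}B_0\le(l-1)(\mu-1)$ for almost every $\hat V$. The usual test is thus valid when $\mu=1$, that is, when the left generalized eigenvectors are independent.

### 3.2 Sharpness and examples

Apart from the obvious inequality $\mu\le c_1$, the bound (3.2) is the only restriction on the generic indices.

**Theorem 3.5.** *Let $l,\mu\ge1$ and $c_1\ge\dots\ge c_l\ge0$. There is a problem with $g\le l$, left minimality index $\mu$ and generic Krylov indices $c_i$ if and only if*
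$$c_1-c_l\le\mu\le c_1.$$
*It can be chosen as a matrix polynomial of degree $\mu$ with $\nu=\mu$. In particular, for all $k\ge\mu\ge1$ and $l\ge1$ there is such a problem with $k$ eigenvalues for which no $\hat V\in\mathbb C^{m,l}$ gives $\operatorname{rank}B_0=k$ unless $Kl\ge k+(l-1)(\mu-1)$.*

*Proof.* Necessity follows from (3.2) and from the fact that the range of $M_b(\hat V)$ is contained in that of $M_b(I)$.

Conversely, put $e=c_1-\mu$, so that $0\le e\le c_l$. Let $\Gamma$ enclose distinct points $0,a_1,\dots,a_e$, and define
$$T(z)=\operatorname{diag}(z^{c_1-e},\dots,z^{c_l-e})\oplus(z-a_1)I_l\oplus\dots\oplus(z-a_e)I_l.$$
This polynomial has degree $\mu$, and $g\le l$. Both minimality indices equal the largest degree of a diagonal entry, which is $\mu$.

Partition $\hat V$ into $l\times l$ blocks $X_0,\dots,X_e$. Generically these are nonsingular. By (2.4), $s$ is then a null vector if and only if $s(z)=\prod_j(z-a_j)\,\tilde s(z)$, where the $i$-th component of $X_0\tilde s$ is divisible by $z^{c_i-e}$ for each $i$. The nullspace of $M_b(\hat V)$ therefore has dimension $\sum_i\max(b-c_i,0)$, which is (2.3).

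For the last assertion, write $k-\mu=el+n$ with $0\le n<l$. Take $c_1=e+\mu$, the next $n$ indices equal to $e+1$, and the remaining ones equal to $e$. Then equality holds in (3.3). No probe gives a larger rank than a generic one. ∎

The extreme case also occurs with simple eigenvalues.

**Example 3.6.** Let $T(z)=z^dI-A$, where $A=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ has distinct nonzero entries. Let $\Gamma$ enclose all $k=dm$ eigenvalues. Then $\mu=\nu=d$.

Write $s(z)=\sum_{i<d}z^iu_i(z^d)$. By (2.4), $s$ is a null vector for $T$ if and only if every $u_i$ is a null vector for the linear problem $wI-A$. Comparing dimensions of nullspaces shows that the Krylov indices of $T$ are $d$ times those of the linear problem. The latter differ by at most one, by (3.2). Hence
$$c_1=d\lceil m/l\rceil,$$
which is the bound (3.3) whenever $l$ divides $m-1$.

For $d=2$, $m=3$, $l=2$ we obtain the indices $(4,2)$, and $\operatorname{rank}B_0=5$ for $K=3$. This is the example from the introduction. Like [2, Example 4.12], it depends on $z$ only through a quadratic polynomial. Here, however, the rank condition on $V_{[K]}$ holds, and the defect is caused by the probe alone.

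### 3.3 The corrected rank test

Theorem 3.3(ii) leads to the following procedure. It requires an upper bound $d\ge\max(\mu,\nu)$, which is supplied by Lemma 2.2 for polynomials and by Lemma 4.1 below for circles.

**Integral algorithm with delayed rank test**

**Step 1:** Choose $l\ge g$ and a random $\hat V\in\mathbb C^{m,l}$. Set $K=d$.

**Step 2:** Form $B_0$ from (1.1).

**Step 3:** If the first $K-d+1$ block columns of $B_0$ have full column rank, increase $K$ by one and go to Step 2.

**Step 4:** Set $k=\operatorname{rank}B_0$, and reduce $B_0,B_1$ to a $k\times k$ eigenvalue problem as in [2, Section 5.1].

With exact integrals the loop almost surely ends at $K=d+c_l\le d+\lfloor k/l\rfloor$, and Step 4 delivers all eigenvalues inside $\Gamma$ with their partial multiplicities.

For $l,d\ge2$ the delay cannot be shortened. Indeed, take the indices $(e+d,e,\dots,e)$ with $e\ge1$ and $\mu=d$ from Theorem 3.5. At $K=e+d-1$ the first $K-d+2$ block columns already have a rank drop, although $\operatorname{rank}B_0<k$.

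## 4 Singular values and quadrature errors

### 4.1 Normalization

In this section $\Gamma$ is the unit circle and $T(z)=\sum_n T_nz^n$ is scaled so that
$$\sum_{n\ge1}n\|T_n\|\le1.\tag{4.1}$$
Singular values are numbered in decreasing order, and missing ones are zero. We put $\gamma=\min_{|z|=1}\sigma_m(T(z))$ and fix $d\ge1$ with
$$\sum_{n>d}\|T_n\|\le\gamma/2.\tag{4.2}$$
The matrix $\hat V$ has independent standard complex Gaussian entries.

The Gramian $\sum_{j\ge0}\Lambda^jCC^H(\Lambda^H)^j$ is positive definite. By a change of basis in $\mathbb C^k$, which leaves $B_0$ unchanged, we may assume that it equals $I$. Then $\Lambda\Lambda^H+CC^H=I$. In particular $\|\Lambda\|,\|C\|\le1$, and the infinite matrix $M_\infty(I)$ has orthonormal rows.

**Lemma 4.1.** *We have $\gamma\le1$, $\sigma_k(V_{[d]})\ge\frac12$ and $\sigma_k(M_d(I))\ge\frac\gamma2$. In particular, $\mu,\nu\le d$.*

*Proof.* The $\mathcal A_p$ are Fourier coefficients of $T^{-1}$. Hence the Hankel matrix $(\mathcal A_{i+j})=V_{[\infty]}M_\infty(I)$ has norm at most $1/\gamma$, and so $\|V_{[\infty]}\|\le1/\gamma$.

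By (2.5) we have $I=M_\infty(I)\,\mathcal T\,V_{[\infty]}$ with $\mathcal T=(T_{i+j+1})_{i,j\ge0}$. The antidiagonal of $\mathcal T$ containing $T_n$ has norm $\|T_n\|$. Thus $\|\mathcal T\|\le1$, which gives $\gamma\le1$.

Removing the antidiagonals with $n>d$ leaves a matrix $\mathcal T_d$ with $d\times d$ blocks and $\|\mathcal T_d\|\le1$. By (4.2),
$$\|I-M_d(I)\,\mathcal T_d\,V_{[d]}\|\le\tfrac12 .$$
Now use $\|M_d(I)\|\le1$ and $\|V_{[d]}\|\le1/\gamma$. ∎

### 4.2 A quantitative form of the index bound

The proof of Lemma 3.2 used Flanders' lemma and a division by a polynomial. We replace each by an estimate.

**Lemma 4.2.** *Let $M=M_K(\hat V)$, $M_{\alpha\beta}=M_K(E_{\alpha\beta})$ and $\omega>0$. With $P=(\omega+MM^H)^{-1}$ and $Q=(\omega+M^HM)^{-1}$,*
$$\mathbb E\sum_{\alpha,\beta}\omega\operatorname{tr}\big(PM_{\alpha\beta}QM_{\alpha\beta}^H\big)\le k.$$

*Proof.* Let $x_{\alpha\beta}$ be the entries of $\hat V$, and put $F_{\alpha\beta}=\operatorname{tr}(PMM_{\alpha\beta}^H)$. Since $I-M^HPM=\omega Q$, the Wirtinger derivative is
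$$\partial F_{\alpha\beta}/\partial x_{\alpha\beta}=\omega\operatorname{tr}\big(PM_{\alpha\beta}QM_{\alpha\beta}^H\big).$$
Both functions are bounded. Gaussian integration by parts shows that the expectation equals
$$\mathbb E\sum_{\alpha,\beta}\bar x_{\alpha\beta}F_{\alpha\beta}=\mathbb E\operatorname{tr}(PMM^H)\le k.\qquad∎$$

The division is controlled by the margin in the Hautus test,
$$h(\hat V)=\min\big\{\|t(\Lambda-z)\|+\|tC\hat V\|:\ \|t\|=1,\ |z|\le1\big\}.$$
For a polynomial $p$, let $\|p\|$ be the Euclidean norm of its coefficients.

**Lemma 4.3.** *Let $0<\tau\le\frac12$, $h(\hat V)\ge2\tau$, $\|t\|=1$ and $\|tM_K(\hat V)\|\le\varepsilon$. Then every polynomial $p$ of degree $n\le K$ satisfies*
$$\|t\,p(\Lambda)\|\ge(\tau^n-\varepsilon)\|p\|.$$

*Proof.* For $|z_0|>1$ and any row vector $y$,
$$\|y(\Lambda-z_0)\|^2-\|y(I-\bar z_0\Lambda)\|^2=(|z_0|^2-1)(\|y\|^2-\|y\Lambda\|^2)\ge0.$$
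Replacing a factor $z-z_0$ of $p$ by $1-\bar z_0z$ preserves $\|p\|$. We may therefore assume
$$p(z)=a\prod_{j=1}^n\frac{z-z_j}{2},\qquad |z_j|\le1,$$
and then $\|p\|\le|a|$.

Put $t_i=t\prod_{j\le i}(\Lambda-z_j)/2$. The coefficients of each partial product have absolute sum at most one, so $\|t_iC\hat V\|\le\varepsilon$ for $i<K$. The definition of $h$ gives $\|t_{i+1}\|\ge\tau\|t_i\|-\varepsilon/2$. Hence $\|t_n\|\ge\tau^n-\varepsilon$. ∎

**Lemma 4.4.** *Let $K\ge d$, $b=K-d+1$, $0<\tau\le\frac12$ and $0<\varepsilon\le\tau^{K-1}/2$. Let $\mathcal E$ be the event that $h(\hat V)\ge2\tau$ and $\sigma_k(M_K(\hat V))\le\varepsilon$.*

*(i) For every $\varepsilon'>0$,*
$$\mathbb P\Big(\mathcal E\text{ and }\min_{\|s\|=1}\|M_b(\hat V)s\|\le\varepsilon'\Big)\le\frac{16\,kd\,(\varepsilon+\varepsilon')^2}{\gamma^2\tau^{2(b-1)}}.$$

*(ii) If $Kl\ge k+(l-1)(d-1)$, then*
$$\mathbb P(\mathcal E)\le\frac{144\,kd^2\varepsilon^2}{\gamma^2\tau^{2(K-1)}}.$$

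*Proof.* (i) On the event in question, choose unit vectors $t,s$ with $\|tM\|\le\varepsilon$ and $\|M_b(\hat V)s\|\le\varepsilon'$. By (3.1), $\|Ms^{(i)}\|\le\varepsilon'$ for $i<d$.

A positive definite matrix $S$ satisfies $S^{-1}\succeq xx^H/(x^HSx)$ for every $x\neq0$. Consequently
$$P\succeq\frac{t^Ht}{\omega+\varepsilon^2},\qquad Q\succeq\frac1d\sum_{i<d}\frac{s^{(i)}s^{(i)H}}{\omega+\varepsilon'^2}.$$
Choose $\omega=\varepsilon\varepsilon'$, so that
$$\frac{\omega}{(\omega+\varepsilon^2)(\omega+\varepsilon'^2)}=\frac1{(\varepsilon+\varepsilon')^2}.$$
By (3.1), the sum in Lemma 4.2 is then at least
$$\frac1{d(\varepsilon+\varepsilon')^2}\sum_\beta\|t\,p_\beta(\Lambda)M_d(I)\|^2\ \ge\ \frac1{d(\varepsilon+\varepsilon')^2}\cdot\frac{\gamma^2}4\cdot\frac{\tau^{2(b-1)}}4 .$$
Here we used Lemmas 4.1 and 4.3 and $\sum_\beta\|p_\beta\|^2=1$. Markov's inequality proves (i).

(ii) On $\mathcal E$, choose $t$ as before, and let $Y$ have the rows $t,t\Lambda,\dots,t\Lambda^{d-1}$. Lemma 4.3 shows that $Y$ has rank $d$ and $\sigma_d(Y)\ge\tau^{d-1}/2$. Each row of $YM_b(\hat V)$ is part of $tM$, so $\|YM_b(\hat V)\|\le\sqrt d\,\varepsilon$.

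Let $\Pi$ be the orthogonal projector onto the range of $Y^H$. Then
$$\|\Pi M_b(\hat V)\|\le\varepsilon':=2\sqrt d\,\varepsilon\,\tau^{1-d}.$$
The assumption on $K$ means $bl>k-d=\operatorname{rank}(I-\Pi)$. Hence $(I-\Pi)M_b(\hat V)$ has a unit null vector $s$, and $\|M_b(\hat V)s\|\le\varepsilon'$. Now apply (i), noting that $\varepsilon+\varepsilon'\le3\sqrt d\,\varepsilon\tau^{1-d}$. ∎

### 4.3 Estimates in terms of $T$

It remains to bound $h(\hat V)$. Assume $g<l\le m$. Then the $l$-th smallest singular value of $T(z)$ does not vanish in the closed disc, and
$$\eta=\min\Big\{1,\ \min_{|z|\le1}\sigma_{m-l+1}(T(z))\Big\}>0.$$
For $0<\delta<1$, define
$$\theta=\frac{\gamma\eta}{4d^{3/2}},\qquad\tau=\frac{\theta^4\delta^{3/2}}{1600\,k\,l^{5/2}},\qquad\sigma_*=\frac{\gamma\sqrt\delta}{42\,d\sqrt k}\,\tau^{K-1}.\tag{4.3}$$

**Lemma 4.5.** *With these values, $\mathbb P\big(h(\hat V)<2\tau\big)\le2\delta/3$.*

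*Proof.* Fix $|z|\le1$ and write $t'=t(\Lambda-z)$. We have $\|t(\Lambda^n-z^n)\|\le n\|t'\|$, and hence $\|t\Lambda^nC\|\le\|tC\|+n\|t'\|$. Lemma 4.1 therefore gives
$$\frac{\gamma}{2d^{3/2}}\|t\|\le\|tC\|+\|t'\|.\tag{4.4}$$
By (2.5), $tCT(z)=\sum_nt(z^n-\Lambda^n)CT_n$, so that (4.1) implies
$$\|tCT(z)\|\le\|t'\|.\tag{4.5}$$

Consider the vectors $t$ for which $tC$ is orthogonal to the left singular vectors belonging to the $l-1$ smallest singular values of $T(z)$. They form a subspace of codimension at most $l-1$. On it, (4.5) gives $\|tC\|\le\|t'\|/\eta$, and then (4.4) gives $\|t'\|\ge\theta\|t\|$.

Let $S_z$ be spanned by the left singular vectors of $\Lambda-z$ with singular values less than $\theta$. We have just shown that $\dim S_z\le l-1$. On $S_z$, (4.4) implies $\|tC\|\ge\theta\|t\|$. If $S_z\neq\{0\}$, it follows that
$$\|tC\hat V\|\ge\theta\,\xi_z\|t\|\qquad(t\in S_z),$$
where $\xi_z$ is the smallest singular value of a standard complex Gaussian matrix with $\dim S_z$ rows and $l$ columns.

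The sum of the inverse squared singular values of this matrix equals the sum of the inverse squared distances of each row from the span of the others. Thus $\xi_z\le x$ forces one of the squared distances to be at most $lx^2$. Each of them has a gamma distribution with shape at least $2$, so
$$\mathbb P(\xi_z\le x)\le l^3x^4/2.\tag{4.6}$$

Put $u=(3kl/\delta)^{1/2}$. Since $\mathbb E\|C\hat V\|_F^2\le kl$, we have $\|C\hat V\|\le u$ with probability at least $1-\delta/3$. Suppose that this holds and that $h(\hat V)<2\tau$. Take a fixed $\tau$-net of the closed disc with at most $9/\tau^2$ points. At some point $z$ of the net there is a unit vector $t$ with $\|t'\|+\|tC\hat V\|<3\tau$.

Decompose $t=t_1+t_2$ with $t_1\in S_z$ and $t_2\perp S_z$. Then $\|t_2\|\le3\tau/\theta\le\frac12$, so $\|t_1\|\ge\frac12$, and
$$\frac{\theta\xi_z}2\le\|t_1C\hat V\|\le3\tau+\frac{3u\tau}\theta\le\frac{6u\tau}\theta.$$
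By (4.6), the probability that this occurs at some point of the net is at most
$$\frac9{\tau^2}\cdot\frac{l^3}2\Big(\frac{12u\tau}{\theta^2}\Big)^4=\frac{839808}{1600^2}\,\delta<\frac\delta3.\qquad∎$$

We can now state the quantitative counterpart of Theorem 3.3.

**Theorem 4.6.** *Let $\Gamma$ be the unit circle, and assume (4.1), (4.2), $g<l\le m$ and $K\ge d$. Let $\hat V$ be standard complex Gaussian, and let $\sigma_*$ be given by (4.3).*

*(i) If $Kl\ge k+(l-1)(d-1)$, then $\sigma_k(B_0)>\sigma_*$ with probability at least $1-\delta$.*

*(ii) Let $B'$ consist of the first $K-d+1$ block columns of $B_0$. Without any further condition on $K$, the implication*
$$\min_{\|s\|=1}\|B's\|\le\sigma_*\quad\Longrightarrow\quad\sigma_k(B_0)>\sigma_*$$
*holds with probability at least $1-\delta$.*

*Proof.* By (2.2) and Lemma 4.1,
$$\sigma_k(M_K(\hat V))\le2\sigma_k(B_0),\qquad\|M_{K-d+1}(\hat V)s\|\le2\|B's\|.$$
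Apply Lemma 4.4 with $\varepsilon=\varepsilon'=2\sigma_*\le\tau^{K-1}/2$. Its two bounds are at most $256\,\delta/42^2$ and $576\,\delta/42^2$, and both numbers are less than $\delta/3$. Lemma 4.5 accounts for the remaining probability. ∎

**Remarks 4.7.** (a) The constants are crude. What matters is that
$$\log\frac1{\sigma_*}=O\Big(K\log\frac{kld}{\gamma\eta\delta}\Big),$$
where one may take $K\le d+k/l$. The dimension $m$ does not appear. Eigenvalues may be defective or arbitrarily close to each other, since clustering enters only through $\eta$.

(b) A power $\eta^{K-1}$ cannot be avoided. Take $T(z)=zI-\epsilon A$, where $A$ is diagonal with distinct entries, and let $2\le l\le m=k$ and $K=\lceil k/l\rceil$. As $\epsilon\to0$, we have $\gamma\to1$ and $\eta$ is of exact order $\epsilon$. The first $K-1$ block columns of the Krylov matrix have a left null vector, so $\sigma_k(B_0)=O(\epsilon^{K-1})$.

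Finally, let $B_{0,N}$ be the approximation of $B_0$ by the trapezoid sum with $N$ nodes.

**Corollary 4.8.** *In the situation of Theorem 4.6(i), let $T^{-1}$ be holomorphic and bounded by $\Phi$ on $\rho^{-1}\le|z|\le\rho$, where $\rho>1$. With probability at least $1-\delta$, exactly $k$ singular values of $B_{0,N}$ exceed $\sigma_*/2$ for every*
$$N>2K+\frac{\log(8K\Phi\|\hat V\|/\sigma_*)}{\log\rho}.$$

*Proof.* Define $\mathcal A_q$ for all $q\in\mathbb Z$ by the integral in (2.1). Then $\|\mathcal A_q\|\le\Phi\rho^{-|q+1|}$, and the quadrature error in $A_p$ is $\sum_{j\ne0}\mathcal A_{p+jN}\hat V$.

On the event of Theorem 4.6(i) we have $\sigma_*<\|B_0\|\le\Phi\|\hat V\|$, so $\rho^N\ge2$. Summing the geometric series gives
$$\|B_{0,N}-B_0\|\le4K\Phi\|\hat V\|\rho^{2K-N}<\sigma_*/2.$$
Since $\operatorname{rank}B_0=k$, Weyl's inequality proves the claim. ∎

For fixed $\rho$, the correct rank is thus detected with $Nl=O(k+ld)$ linear solves, up to a factor logarithmic in $kld\,\Phi(1+\|\hat V\|)/(\eta\delta)$.

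**Example 4.9.** Consider the delay problem $T(z)=zI-D_0-D_1e^{-z}$ with $D_1\neq0$ on the circle $|z|=R$. Let $\gamma_0$ be the minimum of $\sigma_m(T(z))$ on this circle. Condition (4.2) is invariant under scaling of $T$, and $R^n/n!\le2^{-n}$ for $n\ge2eR$. After the substitution $z\mapsto Rz$ we may therefore take
$$d=\Big\lceil\max\big(2eR,\ \log_2(2\|D_1\|/\gamma_0)\big)\Big\rceil.$$
This value can be used in Section 3.3 without knowing $k$.

## 5 The rank for two-sided probing

We return to general contours. The method of [1] uses the moments $\hat U^H\mathcal A_p\hat V$ with a second probe $\hat U\in\mathbb C^{m,l'}$. Its Hankel matrix is $(\hat U^HV)_{[K]}M_K(\hat V)$.

The transposed problem $T(z)^T$ has left minimality index $\nu$, so the bound (3.3) applies to both factors. If $l,l'\ge g$, the Hankel matrix therefore has rank $k$ for almost all probes as soon as
$$Kl\ge k+(l-1)(\mu-1)\quad\text{and}\quad Kl'\ge k+(l'-1)(\nu-1).$$

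For $l=l'=1$, the Hankel matrices may be singular at intermediate orders and become nonsingular again later. For linear problems with random starting vectors such breakdowns do not occur, cf. [10]. For nonlinear problems they do, but Lemma 3.2 limits their length.

**Theorem 5.1.** *Let $\kappa=\min(\mu,\nu)$ and $H_n=(\hat u^H\mathcal A_{i+j}\hat v)_{i,j=0}^{n-1}$. For almost all $\hat u,\hat v\in\mathbb C^m$ the following holds. If $H_n$ is nonsingular or $n=0$, and if $H_{n+1},\dots,H_{n+\kappa}$ are singular, then $\operatorname{rank}H_j\le n$ for all $j$. If moreover $g=1$, then $n=k$.*

*Proof.* By transposition we may assume $\kappa=\mu$. Define a linear functional on polynomials by $\mathcal L(z^i)=\hat u^H\mathcal A_i\hat v$. Let $p$ be the monic polynomial of degree $n$ with $\mathcal L(z^ip)=0$ for $i<n$.

Suppose that $\mathcal L(z^ip)$ is nonzero for the first time at $i=n+j-1$. Consider the form $(q_1,q_2)\mapsto\mathcal L(q_1q_2)$ in the basis
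$$1,\dots,z^{n-1},\ p,\ zp,\dots,z^{j-1}p.$$
Its matrix is block diagonal, consisting of $H_n$ and an antitriangular block with nonzero antidiagonal. Hence $H_{n+j}$ is nonsingular, and so $j>\mu$. This shows that
$$\mathcal L(z^ip)=0\qquad\text{for }i<n+\mu.$$

Apply Lemma 3.2 with $U=\hat u^HV$ and $a=b=n+1$. The coefficients of $p$ form a right null vector of $H_{n+\mu,n+1}$ and a left null vector of $H_{n+1,n+\mu}$. The lemma gives $\mathcal L(z^ip)=0$ for all $i$, so all Hankel matrices have rank at most $n$. If $g=1$, their final rank is $k$ for almost all probes, and therefore $n=k$. ∎

The number $\kappa$ cannot be reduced. In Example 3.6 we have $\kappa=d$ and $\mathcal A_0=\dots=\mathcal A_{d-2}=0$, so $H_1,\dots,H_{d-1}$ are singular for all probes.

## References

[1] J. Asakura, T. Sakurai, H. Tadano, T. Ikegami and K. Kimura. A numerical method for nonlinear eigenvalue problems using contour integrals. *JSIAM Lett.*, 1:52–55, 2009.

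[2] W.-J. Beyn. An integral method for solving nonlinear eigenvalue problems. arXiv:1003.1580, 2010.

[3] M. C. Brennan, M. Embree and S. Gugercin. Contour integral methods for nonlinear eigenvalue problems: a systems theoretic approach. *SIAM Rev.*, 65:439–470, 2023.

[4] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

[5] W. Eberly and B. Hovinen. Bounding the nullities of random block Hankel matrices: an alternative approach. Technical Report 2005-779-10, University of Calgary, 2005.

[6] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[7] I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials.* Academic Press, 1982.

[8] H. Grauert and G. Mülich. Vektorbündel vom Rang 2 über dem $n$-dimensionalen komplex-projektiven Raum. *Manuscripta Math.*, 16:75–100, 1975.

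[9] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31:443–448, 1969.

[10] W. Joubert. Lanczos methods for the solution of nonsymmetric systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 13:926–943, 1992.

[11] E. Kaltofen. Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems. *Math. Comp.*, 64:777–806, 1995.

[12] D. Kressner. A block Newton method for nonlinear eigenvalue problems. *Numer. Math.*, 114:355–372, 2009.

[13] Z. Nie. Matrix anti-concentration inequalities with applications. *Proc. STOC*, 2022. arXiv:2111.05553.

[14] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *Proc. SODA*, 2021.

[15] N. Shao and Y. Nakatsukasa. Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent. arXiv:2607.10377, 2026.

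[16] G. Villard. Further analysis of Coppersmith's block Wiedemann algorithm for the solution of sparse linear systems. *Proc. ISSAC*, 1997.

[17] Sharp bounds for cluster robustness of randomized small-block Lanczos methods. Preprint, arXiv:2612.20030, 2026.
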